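# How Many Draws Does a Black-Box Proper Loss Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Kimpara and Waggoner showed that a proper divergence can be implemented from a fixed number of draws exactly when it is a polynomial, and that its degree is the number of draws required. Their theorem places no limit on the noise of the resulting loss. We prove a sharp quantitative version. Consider $[0,1]$-valued proper divergences of degree $d$ on $k$ outcomes. The worst-case number of draws needed for accuracy $\varepsilon$ is, up to absolute constants,
$$N_\varepsilon(d,k)=\frac{d^2}{\varepsilon^2}+\frac{\kappa d^2}{\ln^2(2+\varepsilon^2\kappa)},\qquad \kappa=\min\{k,d\}.$$
This holds separately for the model and the target. An exactly proper loss attains the upper bound. The lower bound applies to all procedures, including biased ones with adaptive sample sizes. On large domains, constant accuracy therefore costs $\Theta(d^3/\log^2 d)$ draws.

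## 1 Introduction

A generative model can usually be sampled even when its probabilities cannot be computed. To compare a model $p$ with a target $q$, Frongillo, Kimpara and Waggoner [1] proposed losses that see only samples, and whose expectation $\ell(p,q)$ is minimized at $p=q$. By their main theorem, $n$ model draws and $m$ target draws implement precisely the proper divergences that are polynomials of degree at most $n$ in $p$ and $m$ in $q$.

An evaluation is informative only if the loss is also close to its expectation. At the minimal sample size, a divergence with values in $[0,1]$ can force a variance exponential in its degree. The necessity half of the theorem also says nothing once a small bias or a random sample size is allowed. The discussion in [1] leaves variance and convergence rates as a question. We determine the number of draws required at every accuracy, in the worst case over the divergences in their characterization.

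**Our results.** We begin with a known target. We bound the variance of the implementing loss at every admissible sample size, using only the range and degree of the divergence and the number of outcomes. This shows that $O(N_\varepsilon(d,k))$ draws suffice. We then construct a strictly proper divergence for which every procedure needs $\Omega(N_\varepsilon(d,k))$ draws in expectation (Theorem 1).

Next we treat the case where both distributions are black boxes. The two sample sizes obey the same formula, each with its own degree (Theorem 2). Thus exact properness costs only a constant factor in the worst case, and neither Poisson sampling nor any other stopping rule improves the order.

### 1.1 Related Work

The closest work is [1], whose loss we use for the upper bound. Canonne et al. [2] analyze the same unbiased estimator for use in distribution testing. Its values are Bernstein coefficients. Their size is studied for $n=d$ by Lyche and Scherer [3], and in a dual form by Janson [4]. Taylor [5, Lemma 3.1] bounds them by twice the supremum of the polynomial when $n\ge C_kd^2$, with $C_k$ depending on $k$. For two outcomes, variance inflation exponential in $d^2/n$ is known; see [6].

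The best general upper bound we know from earlier methods is $O(\kappa d^2/\varepsilon^2)$, for the plug-in estimator, which need not be proper. For $k\le d$ it follows from Bernstein's inequality. For $k\ge d$ it follows by applying Zhandry's small-range argument [7] to the squared error; see also Chailloux [8]. We borrow from that argument the idea of treating the sample size as an algebraic variable. We know of no earlier matching lower bound in terms of degree. Sharp rates are known for particular additive functionals [9, 10], and for functionals of fixed smoothness in Gaussian models [11].

Our lower bound uses the standard comparison of two priors through a second moment [12]. Alternating input-dependent rotations with random ones is inspired by Forrelation [13] and Tal's variant of it [14]. The coupling of walks on the sphere is a standard use of positive curvature [15]. The substitution $p_x=\zeta_x^2$ is also standard (see [5]). Lemma 4 adds a way to use it for polynomials that are not even in each coordinate.

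## 2 Background

Let $\mathcal X=\{1,\dots,k\}$ with $k\ge2$. Let $\Delta$ be the set of distributions on $\mathcal X$, and $\delta_x$ the point mass at $x$. The empirical distributions of the model and target samples are $\hat p$ and $\hat q$.

We write $\mathcal P_d$ for the functions on $\Delta$ given by polynomials of degree at most $d$, and $\|f\|_\infty=\max_\Delta|f|$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Put $(a)_j=a(a-1)\cdots(a-j+1)$. Degrees $d,d'$ are at least $2$. The positive constants $c,C$, and those hidden by $O(\cdot)$, are absolute and may change between occurrences. Appendix A lists the standard inequalities we use.

### 2.1 Exact implementation

A function $\ell:\Delta\times\Delta\to\mathbb R$ is a *proper divergence* if $\ell(q,q)\le\ell(p,q)$ for all $p,q$. It is *strictly proper* if equality forces $p=q$. A loss *implements* $\ell$ if its expectation is $\ell(p,q)$ for all $p,q$. A *black-box* (BB) loss sees samples from both distributions. A *report-black-box* (RBB) loss sees a sample from $p$ and knows $q$.

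Each $f\in\mathcal P_d$ has a unique homogeneous representation $f(p)=\sum_{|\alpha|=d}a_\alpha p^\alpha$. Define $U_nf\in\mathcal P_d$, for $n\ge d$, by
$$U_nf(p)=\frac1{(n)_d}\sum_{|\alpha|=d}a_\alpha\prod_x(np_x)_{\alpha_x}.$$
The multinomial factorial moments give $\mathbb E\,U_nf(\hat p)=f(p)$, and Vandermonde's identity gives $U_n1=1$. The RBB loss of [1] applies $U_n$ to $\ell(\cdot,q)$ and evaluates at $\hat p$. The BB loss also applies $U_m$ in the second argument and evaluates at $(\hat p,\hat q)$. We call these the *canonical losses*.

## 3 Report Black Box Evaluation

In this section the target is known. Lower bounds proved here remain valid when it can only be sampled.

### 3.1 Basic definitions

**Definition 3.1.** $\mathcal D_{d,d'}$ is the set of proper divergences with values in $[0,1]$ that are polynomials of degree at most $d$ in $p$ and at most $d'$ in $q$. In $\mathcal D_{d,\infty}$ the dependence on $q$ is unrestricted.

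**Definition 3.2.** An *$\varepsilon$-evaluator* for $\ell$ is a procedure that, for all $p,q$, stops almost surely and outputs a number within $\varepsilon$ of $\ell(p,q)$ with probability at least $3/4$. It may randomize and may decide adaptively when to draw. Its *model cost* is the supremum over $p,q$ of its expected number of draws from $p$. Its *target cost* is defined likewise. An RBB evaluator is given $q$.

By Chebyshev's inequality, an implementing loss with variance at most $\varepsilon^2/4$ is an $\varepsilon$-evaluator. Our lower bounds use the following notion.

**Definition 3.3.** Let $\ell\in\mathcal D_{d,2}$ vanish on the diagonal. It is *$(n_0,\varepsilon)$-hard* if there are a target $q$ and finitely supported priors $\Pi_+,\Pi_-$ on models such that:

1. $\ell(p_+,q)-\ell(p_-,q)\ge3\varepsilon$ for all $p_\pm$ in the respective supports;
2. the laws of $n_0$ model draws under the two priors have total variation distance less than $1/4$.

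**Lemma 1.** Suppose an $(n_0,\varepsilon)$-hard divergence exists. Then there is $\ell'\in\mathcal D_{d,2}$, vanishing exactly on the diagonal, for which every RBB $\varepsilon$-evaluator has model cost at least $(n_0+1)/8$.

*Proof.* Take $\ell'=(1-\varepsilon/4)\ell+(\varepsilon/8)\|p-q\|^2$. It is within $\varepsilon/4$ of $\ell$, so its values on the two supports are more than $2\varepsilon$ apart. An evaluator of smaller cost uses more than $n_0$ draws with probability at most $1/8$. Truncating it and thresholding its output gives a test with error at most $3/8$ under each prior. This forces total variation distance at least $1/4$. ∎

### 3.2 Proof of concept: two outcomes

Let $b$ be the largest odd integer at most $d-2$, with $b=0$ if $d=2$. Write $u=2p_1-1$ and $f(u)=\sin(b\arcsin u)$. For odd $b$, this is the Chebyshev polynomial of degree $b$, up to sign. Consider
$$\ell(p,q)=\tfrac12(p_1-q_1)^2(1+f(u))\in\mathcal D_{d,2}.$$
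At $q=\delta_k$ it equals $g(u)=(1+u)^2(1+f(u))/8$.

For odd $d$, the coefficient of $u^d$ in $g$ is $\pm2^{d-6}$. With $n=d$ draws, this coefficient is the covariance at $u=0$ between any implementing loss and the $\pm1$ parity of the sample. So at the minimal sample size of [1], the variance is at least $4^{d-6}$. The same example gives the first term of $N_\varepsilon$.

**Claim 1.** For $0<\varepsilon\le1/24$, this divergence is $(n_0,\varepsilon)$-hard with $n_0+1\ge cd^2/\varepsilon^2$.

*Proof.* Let $u=24\varepsilon/d\le1/d$, and take the two models on $\{1,k\}$ with $p_1=(1\pm u)/2$. Since $b\arcsin u\le\pi/2$, we have $f(u)\ge bu/2$. Hence
$$g(u)-g(-u)\ge u/2+f(u)/4\ge du/8=3\varepsilon.$$
The relative entropy between the models is at most $4u^2$. By Pinsker's inequality, $n_0=\lfloor1/(33u^2)\rfloor$ works. ∎

### 3.3 Minimum number of draws required

Write
$$t=\frac{\kappa d^2}{n},\qquad \omega=\omega(n,d)=\frac{d^2}{n}+\sqrt t.$$

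**Theorem 1.** Let $k,d\ge2$ and $0<\varepsilon\le1/24$.

(i) For every $\ell\in\mathcal D_{d,\infty}$, every $n\ge d$ and all $p,q$, the canonical RBB loss satisfies
$$\operatorname{Var}L\le32\,\frac{d^2}{n}\,e^{8\omega}.$$
This is at most $\varepsilon^2/4$ when $n\ge CN_\varepsilon(d,k)$.

(ii) There is a strictly proper $\ell\in\mathcal D_{d,2}$, vanishing on the diagonal, for which every RBB $\varepsilon$-evaluator has model cost at least $cN_\varepsilon(d,k)$.

The upper bound combines two lemmas proved in Appendix B. The first controls the size of $U_nf$ on the whole simplex. The second shows that a bounded polynomial of $\hat p$ can fluctuate much less than its size suggests. The logarithmic saving in $N_\varepsilon$ comes from this gap.

**Lemma 2.** If $f\in\mathcal P_d$ and $n\ge d$, then $\|U_nf\|_\infty\le e^{3\omega}\|f\|_\infty$.

**Lemma 3.** If $g\in\mathcal P_d$ and $n\ge2$, then $\operatorname{Var}g(\hat p)\le128(d^2/n)(1+t)^2\|g\|_\infty^2$.

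*Proof of Theorem 1.* Since $1+t\le e^{\sqrt t}$, the lemmas give
$$\operatorname{Var}U_nf(\hat p)\le128\,(d^2/n)\,e^{8\omega}\|f\|_\infty^2.\tag{1}$$
Taking $f=\ell(\cdot,q)-1/2$ proves the variance bound.

Suppose $n\ge C_1N_\varepsilon(d,k)$ with $C_1\ge28^2$, and put $w=\varepsilon^2\kappa$. Then $d^2/n\le1$ and $t\le\min\{w,\ln^2(2+w)\}/C_1$. As $d^2/n=\varepsilon^2t/w$,
$$\frac{d^2}{n}e^{14\omega}\le\frac{e^{14}\varepsilon^2}{C_1}\min\Big\{1,\frac{\ln^2(2+w)}w\Big\}\sqrt{2+w}=O(\varepsilon^2/C_1).\tag{2}$$
A large $C_1$ completes (i).

For (ii), let $\kappa_0$ be the constant of Claim 2 in Section 5. If $\kappa<\kappa_0$ or $\varepsilon^2\kappa<1$, then $N_\varepsilon=O(d^2/\varepsilon^2)$, and we apply Lemma 1 to Claim 1. Otherwise we apply it to whichever of Claims 1 and 2 gives the larger $n_0$. ∎

## 4 Black Box Evaluation

We now sample the target as well. The two sources of noise can be controlled separately.

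**Theorem 2.** Let $k,d,d'\ge2$ and $0<\varepsilon\le1/24$.

(i) For every $\ell\in\mathcal D_{d,d'}$, $n\ge d$ and $m\ge d'$, and all $p,q$, the canonical BB loss satisfies
$$\operatorname{Var}L\le32\,\frac{d^2}{n}e^{14\omega(n,d)}+32\,\frac{d'^2}{m}e^{14\omega(m,d')}.$$
This is at most $\varepsilon^2/4$ when $n\ge CN_\varepsilon(d,k)$ and $m\ge CN_\varepsilon(d',k)$.

(ii) Suppose every strictly proper $\ell\in\mathcal D_{d,d'}$ has an $\varepsilon$-evaluator with model cost at most $n$ and target cost at most $m$. Then $n\ge cN_\varepsilon(d,k)$ and $m\ge cN_\varepsilon(d',k)$. Each bound holds even if the other distribution is known.

*Proof.* Write $\omega'=\omega(m,d')$. The proof of (i) does not use properness, so by symmetry assume $\omega'\le\omega$. Given $\hat q$, the loss is $U_nf(\hat p)$, where $f(p)=U_m[\ell(p,\cdot)](\hat q)$. Lemma 2 gives $\|f-1/2\|_\infty\le e^{3\omega'}/2$. By (1),
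$$\operatorname{Var}(L\mid\hat q)\le32(d^2/n)e^{14\omega}.$$
The conditional mean is $U_m[\ell(p,\cdot)](\hat q)$, whose variance is at most $32(d'^2/m)e^{8\omega'}$, again by (1). Add the two bounds and use (2).

Theorem 1(ii) gives the bound on $n$. The divergence there is nonnegative and vanishes exactly on the diagonal, so it stays strictly proper when its arguments are exchanged. Using degree $d'$ and exchanging the arguments gives the bound on $m$. ∎

### 4.1 Consequences

**Corollary 1.** For fixed $\varepsilon\le1/24$, the worst-case number of model draws has order $kd^2/\log^2k$ when $k\le d$, and order $d^3/\log^2d$ for all $k\ge d$.

**Corollary 2.** For $\varepsilon\le\min\{1/24,d^{-1/2}\}$, that number has order $d^2/\varepsilon^2$ on every finite domain with at least two outcomes.

## 5 A Hard Divergence for Every Sampling Scheme

It remains to prove the second term of the lower bound. We use two tools, both proved in Appendix B. The first moves a polynomial from the sphere to the simplex. It keeps the global bound and nearly keeps the values close to the uniform distribution.

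**Lemma 4.** Let $G$ be a polynomial on $\mathbb R^K$ with $|G|\le M$ on the unit sphere. There is a polynomial $f$ on the $K$-outcome simplex, of degree at most $13K+\frac12\deg G$, such that $\|f\|_\infty\le M$ and, for $p$ of full support,
$$|f(p)-G(\sqrt p)|\le M(36+8\ln K)\Lambda(p),\qquad \Lambda(p)=-\tfrac12\sum_x\ln(Kp_x).$$

The second tool hides a sign. A noisy view of $v$ reveals so little about $P(v)$ that noisy views of $P(v)$ and $-P(v)$ cannot be told apart.

**Lemma 5.** There are absolute constants $\gamma,c_0,r_0>0$ with the following property. Let $r\ge r_0$, $D=8r$, $1\le j\le r$, $0<\alpha\le1/2$, and $0<\beta^2\le c_0\min\{r,e^{\gamma j}\}$ with $\beta>0$. Then there are

- a linear map $A$ from $\mathbb R^r$ to skew-symmetric $D\times D$ matrices, with $\|A(v)\|\le\|v\|$, and
- orthogonal matrices $O_0,\dots,O_j$,

such that the unit vector
$$P(v)=O_je^{A(v)}O_{j-1}\cdots O_1e^{A(v)}O_0e_1$$
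satisfies the following. If $v$ is uniform on $\{\pm r^{-1/2}\}^r$ and $g$ is an independent standard Gaussian in $\mathbb R^{r+D}$, then the two laws of
$$(\alpha\sqrt r\,v,\ \pm\beta P(v))+g$$
have total variation distance at most $1/10$.

**Claim 2.** There is an absolute $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $\kappa^{-1/2}\le\varepsilon\le1/24$, some divergence is $(n_0,\varepsilon)$-hard with $n_0\ge c\kappa d^2/\ln^2(2+\varepsilon^2\kappa)$.

*Proof.* We choose $\kappa_0$ last, large enough for each step below.

*Parameters.* Put
$$r=\lfloor\kappa/500\rfloor,\quad R=9r,\quad K=2R<k,\quad \tau=d/12,\quad j=\lceil\gamma^{-1}\ln(2+\varepsilon^2\kappa)\rceil.$$
Then $j=O(\ln\kappa)$, so $j\le r$. Let $\Phi$ be the standard normal distribution function, and set
$$h(\theta)=\big(\sqrt{\Phi(\theta)}-\sqrt{\Phi(-\theta)}\big)/\sqrt2.$$
This function is odd and increasing, and $h(\theta)=h'(0)\theta+O(|\theta|^3)$ with $h'(0)>0$. Define $s,b>0$ by
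$$h(s)=3j/\tau,\qquad \tau h'(0)b/\sqrt R=8\varepsilon.$$
Thus $s=O(j/d)$ and $b=O(\varepsilon\sqrt r/d)$, and both tend to zero as $\kappa$ grows.

Let $\nu=\lfloor c_1d^2/j^2\rfloor$, $\alpha=s\sqrt\nu$ and $\beta=b\sqrt\nu$. Then $\alpha^2=O(c_1)$ and $\beta^2=O(c_1\varepsilon^2r)$, while $e^{\gamma j}\ge\varepsilon^2\kappa$. For a small absolute $c_1$, Lemma 5 applies. Fix the map $P$ it provides.

*The priors.* Under $\Pi_\pm$, draw $v$ as in Lemma 5 and set $\theta=(s\sqrt r\,v,\pm bP(v))\in\mathbb R^R$. The model is
$$p_{2i-1}=\Phi(\theta_i)/R,\qquad p_{2i}=\Phi(-\theta_i)/R,\qquad 1\le i\le R.$$

*The samples are close in law.* Take $\nu$ independent observations from $\mathcal N(\theta,I)$. Their sum divided by $\sqrt\nu$ is sufficient and has the law in Lemma 5. So the laws of these observations under the two priors are within $1/10$ in total variation.

To simulate a draw from $p$, pick $i$ uniformly and read the next unused observation of coordinate $i$. Output $2i-1$ if it is positive, and $2i$ otherwise. Over $n_0=\lfloor\nu R/2\rfloor$ draws, Chernoff's bound shows that some coordinate runs out with probability at most $Re^{-\nu/6}$. Since $\nu\ge c\kappa^2/\ln^2\kappa$, the two laws of $n_0$ draws are within $1/10+2Re^{-\nu/6}<1/4$. This $n_0$ has the claimed order.

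*The polynomial.* For $\xi=(\xi',\xi'')\in\mathbb R^r\times\mathbb R^{8r}$, define
$$F(\xi)=\frac{\sin(\tau\|\xi''\|)}{\|\xi''\|}\,\big\langle\xi'',P(\tau\xi'/j)\big\rangle.$$
This extends to an entire function, and $|F|\le1$ at real points. Fix $\|\xi\|\le1$. The function $\lambda\mapsto F(\lambda\xi)$ is a sine of frequency at most $\tau$, times a matrix coefficient of a product of orthogonal matrices. Exactly $j$ of the factors vary, each with generator of norm at most $\tau/j$. By Leibniz's rule, its $d$th derivative is at most $(2\tau)^d$ in absolute value. Hence the Taylor polynomial $F_0$ of $F$ of degree $d-1$ satisfies
$$|F-F_0|\le(2\tau)^d/d!\le2^{-d}$$
on the unit ball.

For $\zeta\in\mathbb R^K$, let $\xi_i(\zeta)=(\zeta_{2i-1}-\zeta_{2i})/\sqrt2$, so $\|\xi(\zeta)\|\le\|\zeta\|$. Apply Lemma 4 to $G=F_0\circ\xi$ with $M=2$. We get $f$ with $\|f\|_\infty\le2$ and degree at most $13K+d/2\le d-2$.

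*The values are separated.* For $p$ in the support of $\Pi_\pm$, we have $\xi_i(\sqrt p)=h(\theta_i)/\sqrt R$. By the choice of $s$ and $b$,
$$\tau\xi'/j=v,\qquad \|\tau\xi''\mp8\varepsilon P(v)\|=O(\varepsilon b^2).$$
Since $8\varepsilon\le1/3$, this gives $\pm F(\xi)\ge7\varepsilon$. Moreover,
$$\Lambda(p)=-\tfrac12\sum_i\ln\big(4\Phi(\theta_i)\Phi(-\theta_i)\big)=O(\|\theta\|^2)=O(rj^2/d^2).$$
Therefore $|f(p)-F(\xi)|=O(\ln^3\kappa/\kappa)\le\kappa^{-1/2}\le\varepsilon$, and $\pm f(p)\ge6\varepsilon$.

*The divergence.* Let $E=\{1,\dots,K\}$. Extend $f$ to $\Delta$ by first moving all mass outside $E$ to outcome $1$. Set
$$\ell(p,q)=\tfrac14\big(p(E)-q(E)\big)^2\big(2+f(p)\big).$$
This takes values in $[0,1]$ and vanishes on the diagonal, so it belongs to $\mathcal D_{d,2}$. At $q=\delta_k$ it equals $(2+f(p))/4$ on both supports. The separation is at least $3\varepsilon$. ∎

## 6 Discussion

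**Continuous domains.** The upper bounds hold on any measurable space with $\kappa=d$ (and $d'$ for the target). Assume that $\ell\in[0,1]$ is the expectation of a bounded measurable loss of $(d,d')$ draws, and use its U-statistic. Given a sample, apply Lemma 2 to the polynomial $a\mapsto f(\sum_ia_i\delta_{X_i})$ on the $n$-outcome simplex. The U-statistic is its image under $U_n$, evaluated at the uniform vector. The value of that image at the uniform vector omitting $i$ is a measurable function of the other observations. The pointwise estimate (4) below therefore gives (1), and the proof of Theorem 2(i) is unchanged.

**Scope.** Our lower bound concerns the worst divergence of a given degree, and particular divergences can be much cheaper. The hard divergence depends on $\varepsilon$ and comes from a probabilistic argument. We have not optimized constants.

**Future work.** The hard divergences are quadratic in the target. We do not determine the optimal cost for the smaller class that is linear in the target, which corresponds to classical proper scoring rules.

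## Broader Impacts

This work is theoretical. It shows that an unbiased comparison of generative models can be unreliable at small sample sizes, and it gives sample sizes that prevent this.

## References

[1] R. Frongillo, D. Kimpara, B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

[2] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. STOC, 2018.

[3] T. Lyche, K. Scherer. On the sup-norm condition number of the multivariate triangular Bernstein basis. In *Multivariate Approximation and Splines*, 1997.

[4] S. Janson. Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450, 2018.

[5] J. Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.

[6] W. Lin, R. He, P. Liang, J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663, 2026.

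[7] M. Zhandry. How to construct quantum random functions. FOCS, 2012.

[8] A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. ITCS, 2019.

[9] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[10] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[11] V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[12] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.

[14] A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS, 2020.

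[15] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[17] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

# Appendix

## A Results from Probability and Approximation Theory

See [16, 17] for the following facts.

**Fact 1 (Efron–Stein).** Let $Z,Z_1,\dots,Z_n$ be square-integrable functions of independent $X_1,\dots,X_n$, where $Z_i$ does not depend on $X_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Fact 2 (Bernstein, Markov).** A trigonometric polynomial of degree $d$ bounded by $1$ has derivative bounded by $d$. An algebraic polynomial of degree $d$ bounded by $1$ on $[0,1]$ has derivative bounded there by $2d^2$.

**Fact 3.** The norm $\chi_D$ of a standard Gaussian in $\mathbb R^D$ has variance at most $1$. For $\lambda\ge0$, $\mathbb Ee^{\lambda\chi_D}\le e^{\lambda\sqrt D+\lambda^2/2}$.

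**Fact 4 (Lévy).** A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^D$ differs from its mean by more than $s$ with probability at most $2e^{-cDs^2}$.

## B Omitted Proofs

### B.1 Proof of Lemma 2

Assume $\|f\|_\infty=1$ and fix $p\in\Delta$.

*Case $k\ge d$.* For $\theta>0$, let $\psi(\theta)$ be the mean of $f$ under the Dirichlet law with parameter $\theta p$, on the support of $p$. Then $|\psi(\theta)|\le1$, and the Dirichlet moments give
$$\psi(\theta)=\frac1{(-\theta)_d}\sum_{|\alpha|=d}a_\alpha\prod_x(-\theta p_x)_{\alpha_x}.$$
One factor $\theta$ cancels. So $\psi$ is rational and bounded at infinity, with at most simple poles at $-1,\dots,-(d-1)$ and no others. Also $\psi(-n)=U_nf(p)$.

The function
$$\psi(-z^2)\prod_{l=1}^{d-1}\frac{z-\sqrt l}{z+\sqrt l}$$
is bounded and analytic on the right half-plane, and has modulus at most $1$ on the imaginary axis. Apply the maximum principle at $z=\sqrt n$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
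$$\ln|U_nf(p)|\le2\sum_{l<d}\operatorname{artanh}\sqrt{l/n}\le2\sqrt{d/n}\sum_{l<d}\operatorname{artanh}\sqrt{l/d}\le2\sqrt{d^3/n}.$$
The last step uses $\int_0^1\operatorname{artanh}\sqrt x\,dx=1$. The right side is $2\sqrt t\le3\omega$.

*Case $k<d$.* The form $G(z)=\sum a_\alpha z^{2\alpha}$ satisfies $|G(z)|\le\|z\|^{2d}$ on $\mathbb R^k$. For real vectors $a,b$, we claim that
$$|G(a+ib)|\le(\|a\|+\|b\|)^{2d}.\tag{3}$$
Take orthonormal coordinates $(z_1,z_2)$ on a plane containing $a$ and $b$. There $G$ is a form of degree $2d$ in $\zeta_\pm=z_1\pm iz_2$. It is bounded by $1$ at the points $\zeta_\pm=e^{\pm i\theta}$, and hence, by homogeneity, whenever $|\zeta_+|=|\zeta_-|=1$. The maximum principle gives $|G|\le\max|\zeta_\pm|^{2d}$. At $a+ib$, both $|\zeta_\pm|$ are at most $\|a\|+\|b\|$, proving (3).

Take independent $S_x\ge0$ and $W_x$, with $S_x^2\sim\mathrm{Gamma}(np_x+\frac12,1)$ and $W_x\sim\mathcal N(0,\frac12)$. For small $s$,
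$$\mathbb Ee^{s(S_x+iW_x)^2}=(1+s)^{-1/2}\,\mathbb Ee^{sS_x^2/(1+s)}=(1+s)^{np_x}.$$
Thus $\mathbb E(S_x+iW_x)^{2l}=(np_x)_l$, and $(n)_dU_nf(p)=\mathbb EG(S+iW)$.

The variables $\sqrt2\|S\|$ and $\sqrt2\|W\|$ are independent, with laws $\chi_{2n+k}$ and $\chi_k$. Use (3), the inequality $y^{2d}\le n^de^{2d(y/\sqrt n-1)}$ for $y\ge0$, and Fact 3 with $\lambda=d\sqrt{2/n}$. They give
$$|U_nf(p)|\le\frac{n^d}{(n)_d}\exp\big(2\sqrt{2t}+2d^2/n\big).$$
By convexity of $-\ln(1-x)$, we have $\ln(n^d/(n)_d)\le(d/n)\ln(d^d/d!)\le d^2/n$. The total is at most $e^{3\omega}$. ∎

### B.2 Proof of Lemma 3

Assume $\|g\|_\infty=1$. Let $D_xg(p)$ be the derivative of $g$ at $p$ in direction $\delta_x-p$. On each great circle of the unit sphere, $z\mapsto g(z_1^2,\dots,z_k^2)$ is a trigonometric polynomial of degree at most $2d$. Its tangential gradient at $\sqrt p$ has coordinates $2\sqrt{p_x}D_xg(p)$. Fact 2 therefore gives
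$$\sum_xp_x\big(D_xg(p)\big)^2\le d^2.$$

Let $h_x=n\hat p_x$, and let $\hat p^{-i}$ be the empirical distribution with observation $i$ removed. For $X_i=x$, write
$$g(\hat p)-g(\hat p^{-i})=\frac{D_xg(\hat p)}{n-1}-e_x.$$
If $h_x=n$, then $e_x=0$. Otherwise let $\pi$ be $\hat p$ conditioned on avoiding $x$, and put $\varphi(s)=g(s\delta_x+(1-s)\pi)$. The two empirical distributions correspond to $s_0=h_x/n$ and $s_1=s_0-(1-s_0)/(n-1)\ge0$. Taylor's formula gives
$$e_x=\int_{s_1}^{s_0}(s-s_1)\varphi''(s)\,ds.$$

Markov's inequality gives $|\varphi'|\le2d^2$ and $|\varphi''|\le4d^4$. With $s=(1-\cos\theta)/2$, Bernstein's inequality gives $|s(1-s)\varphi''+(\frac12-s)\varphi'|\le d^2$. Hence also $s(1-s)|\varphi''|\le2d^2$. On the interval of integration, $(s-s_1)/s\le(s_0-s_1)/s_0$ and $1-s\ge1-s_0$. It follows that
$$|e_x|\le\min\Big\{\frac{8d^4}{n^2},\frac{8d^2}{nh_x}\Big\}.$$
Summing over the observations, we obtain for every sample
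$$\sum_i\big(g(\hat p)-g(\hat p^{-i})\big)^2\le\frac{8d^2}n+128\min\Big\{\frac{d^8}{n^3},\frac{kd^4}{n^2}\Big\}\le128\frac{d^2}n(1+t)^2.\tag{4}$$
Fact 1 finishes the proof. ∎

### B.3 Proof of Lemma 4

We sum $G$ over all choices of signs for $\sqrt p$. The weights will be polynomials, with total at most $1$, that select the positive signs near the uniform distribution. Define
$$B(s)=(1-s/K)^K\prod_{l=1}^K(1-s/l).$$

*Bounds on $B$.* Let $s\in[i,i+1]$ with $0\le i<K$. The product over $l\le i$ has modulus at most $1$, and at most $s-i$ if $i\ge1$. The product over $l>i$ has factors in $[0,1]$. It is at most $i+1-s$, and at most $\exp(-s\sum_{l=i+1}^K1/l)\le((i+1)/(K+1))^s$. Therefore, on $[0,K]$,
$$|B(s)|\le\operatorname{dist}(s,\{1,\dots,K\}),\qquad |B(s)|\le\Big(\frac{s+1}{e(K+1)}\Big)^s\le e^{-s}.\tag{5}$$
The function $((s+1)/(e(K+1)))^s$ decreases on $[0,K]$. So for integers $1\le l\le K$ and $l/2\le s\le K$,
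$$\binom KlB(s)^6\le\Big(\frac{eK}l\Big)^l\Big(\frac{3l}{2eK}\Big)^le^{-2l}\le4^{-l}.\tag{6}$$

*The weights.* Put $y_x=\sqrt{Kp_x}$ and $\delta=K-\sum_xy_x\ge0$. For $\sigma\in\{\pm1\}^K$ with negative set $J$, let
$$s_\sigma=\frac{K-\langle\sigma,y\rangle}2=\frac\delta2+\sum_{x\in J}y_x\in[0,K],\qquad w_\sigma=B(s_\sigma)^8\prod_xy_x^{10}\ge0.$$
We claim that $\sum_\sigma w_\sigma\le1$. This is clear if some $y_x=0$. Otherwise $\prod_xy_x=e^{-\Lambda}$, and
$$\Lambda=\delta+\sum_x(y_x-1-\ln y_x).$$
Every term here is nonnegative, and each $y_x\notin(1/2,2)$ contributes more than $1/6$.

Suppose $\Lambda\ge1/6$. At most $6\Lambda$ coordinates are below $1/2$. If $J$ contains $l$ of the remaining coordinates, then $s_\sigma\ge l/2$. By (5) and (6),
$$\sum_\sigma B(s_\sigma)^8\le2^{6\Lambda}\sum_{l\ge0}4^{-l}\le2^{12\Lambda}\le e^{10\Lambda}.$$

Suppose $\Lambda<1/6$. Then all $y_x\in(1/2,2)$, so $\sum_x(y_x-1)^2\le4(\Lambda-\delta)$. For $|J|=l\ge1$, (5) and Cauchy–Schwarz give
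$$B(s_\sigma)^2\le(s_\sigma-l)^2\le\delta^2/2+8l(\Lambda-\delta)\le8l\Lambda.$$
By (6), $\sum_\sigma B(s_\sigma)^8\le1+8\Lambda\sum_{l\ge1}l4^{-l}\le e^{10\Lambda}$. This proves the claim.

*The polynomial.* Set
$$f(p)=\sum_\sigma w_\sigma\,G(\sigma_1\sqrt{p_1},\dots,\sigma_K\sqrt{p_K}).$$
As a polynomial in the variables $\sqrt{p_x}$, this has degree at most $26K+\deg G$. Changing the sign of one variable only permutes the summands. So $f$ is a polynomial in $p$ of the stated degree, and the claim gives $|f|\le M$.

Let $w_+=e^{-10\Lambda}B(\delta/2)^8$ be the weight of the all-positive signs. Then $|f(p)-G(\sqrt p)|\le2M(1-w_+)$. For $0\le s\le1$, we have $0\le B(s)\le1$ and $1-B(s)\le s(2+\ln K)$. Since $\delta\le\Lambda$, this gives $1-w_+\le(18+4\ln K)\Lambda$ when $\delta\le2$. For $\delta>2$ the same inequality is trivial. ∎

### B.4 Proof of Lemma 5

**Step 1: choosing $A$.** Let $M_1,\dots,M_r$ be $4r\times4r$ matrices of independent uniform signs, and put $M(v)=\sum_iv_iM_i$.

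Choose $1/6$-nets of the unit spheres in $\mathbb R^r$, $\mathbb R^{4r}$ and $\mathbb R^{4r}$, giving at most $13^{9r}$ triples. By Hoeffding's inequality, with probability above $3/4$ we have $|\langle a,M(v)a'\rangle|\le8\sqrt r$ at every triple $(v,a,a')$. This implies $\|M(v)\|\le16\sqrt r\|v\|$ for all $v$.

The Gram matrix of the matrices $M_i/(4r)$ has expected squared Frobenius distance less than $1/16$ from the identity. With probability above $3/4$, that distance is at most $1/2$. Then $\|M(v)\|_F^2\ge8r^2\|v\|^2$ for all $v$.

Fix signs with both properties. With $\eta=10^{-3}$, set
$$A(v)=\frac\eta{16\sqrt r}\begin{pmatrix}0&M(v)\\-M(v)^T&0\end{pmatrix}.$$
Then $\|A(v)\|\le\eta\|v\|$ and $\|A(v)\|_F^2/D\ge\eta^2\|v\|^2/128$.

Call unit vectors $v,v'$ *separated* if $\langle v,v'\rangle\le1/2$. For such a pair, let $V=e^{-A(v')}e^{A(v)}$. Expanding to second order leaves a remainder of norm at most $(2\eta)^3/6$. Hence
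$$0\le\frac{\operatorname{tr}V}D\le1-\frac{\|A(v-v')\|_F^2}{2D}+\frac{4\eta^3}3\le1-8\gamma,\qquad \gamma=\eta^2/4096.$$
For a uniform unit vector $u$, the function $\langle Vu,u\rangle$ is $2$-Lipschitz and has mean $\operatorname{tr}V/D$. By Fact 4,
$$\Pr\big(|\langle Vu,u\rangle|>1-4\gamma\big)\le2e^{-cr}.\tag{7}$$

**Step 2: overlaps become nearly uniform.** Let $O_0,\dots,O_j$ be independent Haar orthogonal matrices, and fix separated $v,v'$. Let $\rho_l$ be the inner product of the partial products defining $P(v)$ and $P(v')$, up to and including $O_l$. Thus $\rho_0=1$ and $\rho_j=\langle P(v),P(v')\rangle$.

Given $\rho_0,\dots,\rho_l$, these two vectors are distributed as $u$ and $\rho_lu+\sqrt{1-\rho_l^2}\,u'$, where $(u,u')$ is a uniform orthonormal pair. So the conditional law of $\rho_{l+1}$ is that of
$$a\rho_l+\sqrt{1-a^2}\sqrt{1-\rho_l^2}\,T.$$
Here $a=\langle Vu,u\rangle$, and $T$ is an independent coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Consequently $\rho_j$ has the law of $\langle e_1,Z_j\rangle$ for the walk
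$$Z_0=e_1,\qquad Z_{l+1}=a_lZ_l+\sqrt{1-a_l^2}\,u_l,$$
where the $a_l$ are independent copies of $a$, and $u_l$ is a fresh uniform unit vector orthogonal to $Z_l$.

Start a second walk at a uniform point $\tilde Z_0$. At step $l$, choose a plane containing $Z_l$ and $\tilde Z_l$. Let $\mathcal R_l$ be the rotation of that plane taking $Z_l$ to $\tilde Z_l$, acting as the identity on the orthogonal complement. Put $\tilde Z_{l+1}=\mathcal R_lZ_{l+1}$. This walk has the same rotation-invariant transition rule, so $\tilde Z_j$ is uniform.

Only the projection of $Z_{l+1}$ onto the plane moves under $\mathcal R_l$. Therefore
$$\|Z_{l+1}-\tilde Z_{l+1}\|^2=\big(a_l^2+(1-a_l^2)T_l^2\big)\|Z_l-\tilde Z_l\|^2,$$
where $T_l$ is the component of $u_l$ in the plane and has the law of $T$. If $|a_l|\le1-4\gamma$ and $T_l^2\le1/2$, the factor is at most $e^{-2\gamma}$. Put $\tilde\rho=\langle e_1,\tilde Z_j\rangle$. By (7) and Fact 4, we have coupled $\rho_j$ with $\tilde\rho$ so that
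$$\Pr\big(|\rho_j-\tilde\rho|>2e^{-\gamma j}\big)\le4je^{-cr}.\tag{8}$$

**Step 3: a reference law.** Let $\phi$ be the standard Gaussian density on $\mathbb R^D$. Let $Q_0(w)=\mathbb E\phi(w-\beta u)$, with $u$ a uniform unit vector. Choose $\lambda$ so that $S=\sqrt\lambda\,\chi_D$ has mean $\beta$. Fact 3 gives $\operatorname{Var}S\le\lambda\le\beta^2/(D-1)\le c_0$.

Let $Q$ be the density of $\mathcal N(0,(1+\lambda)I)$, so that $Q(w)=\mathbb E\phi(w-Su)$ with $S$ independent of $u$. The function $\psi_w(s)=\ln\mathbb Ee^{s\langle w,u\rangle}$ is convex. Jensen's inequality gives
$$Q(w)=\phi(w)\,\mathbb Ee^{-S^2/2+\psi_w(S)}\ge\phi(w)e^{-\mathbb ES^2/2+\psi_w(\beta)}\ge e^{-c_0/2}Q_0(w).$$
For unit vectors $u,u'$, completing the square gives
$$\int\frac{\phi(w-\beta u)\phi(w-\beta u')}{Q(w)}\,dw=J\,e^{\beta_*\langle u,u'\rangle},\qquad \beta_*=\frac{1+\lambda}{1+2\lambda}\beta^2\le\beta^2,\tag{9}$$
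where $J$ does not depend on $u,u'$. Average over independent uniform $u,u'$. Since $\mathbb E\tilde\rho=0$,
$$J\le J\,\mathbb Ee^{\beta_*\tilde\rho}=\int Q_0^2/Q\le e^{c_0/2}.\tag{10}$$

**Step 4: the second moment.** Call the two laws in the lemma $\mu_\pm$, and let $Y$ be the first $r$ coordinates of the observation. Let $\mu_0$ be the product of the law of $Y$ with $Q$. Given $Y$, draw $v,v'$ independently from the posterior law of $v$. Their joint law does not depend on the matrices $O_l$. By (9), for either sign,
$$1+\chi^2(\mu_\pm\|\mu_0)=J\,\mathbb E_{v,v'}\,e^{\beta_*\langle P(v),P(v')\rangle}.$$
The signs $rv_iv_i'$ are independent, with mean
$$\mathbb E\tanh^2(\alpha Y_i)\le\alpha^2(1+\alpha^2)\le5/16.$$
By Hoeffding's inequality, $v,v'$ are separated except with probability $e^{-cr}$.

Now average over the $O_l$. Use (8) and (10), and bound the exponential by $e^{\beta^2}$ on the exceptional events:
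$$\mathbb E_O\big[1+\chi^2(\mu_\pm\|\mu_0)\big]\le e^{c_0/2}\Big(e^{2\beta^2e^{-\gamma j}}+5je^{\beta^2-cr}\Big)\le e^{c_0/2}\Big(e^{2c_0}+5re^{-(c-c_0)r}\Big).$$
Here $c$ does not depend on $c_0$. Choose $c_0$ small and then $r_0$ large, so that the right side is at most $1.01$. Some choice of the $O_l$ then has $\chi^2(\mu_\pm\|\mu_0)\le0.01$. Total variation is at most half the square root of $\chi^2$, so both $\mu_\pm$ are within $1/20$ of $\mu_0$. ∎
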